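# The Hopcroft-Karp Algorithm Can Take Polynomially Many Phases on Random δ-Disc Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hopcroft-Karp algorithm computes a maximum cardinality bipartite matching in $O(\sqrt n)$ phases, and in $O(\log n)$ phases on Erdős-Rényi graphs of large enough average degree. Let $A$ and $B$ be two sets of $n$ uniformly random points in the unit square, joined by an edge when they are within distance $\delta$. Lahn, Raghvendra and Ye (NeurIPS 2021) observed roughly $\sqrt n$ phases when $\delta$ is the bottleneck distance $\delta^*$. We ask whether the slowdown survives when $\delta$ is far above $\delta^*$, where perfect matchings are plentiful, and show that it does. Suppose that the first phase scans the points in the random order in which they were drawn. If $\delta\to0$ and $n\ge\delta^{-C_0}$, for a large absolute constant $C_0$, then with high probability at least $\delta^{-1/2}/\log(1/\delta)$ phases are needed. For the worst order of the input, we show that the number of phases is $\Theta(1/\delta)$ whenever $(1+\varepsilon)\delta^*\le\delta\le1$, and $n^{1/2-o(1)}$ at $\delta=\delta^*$. The case of a random order at $\delta^*$ remains open.

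## 1 Introduction

The Hopcroft-Karp (HK) algorithm [9] is the standard method for maximum cardinality matching in a bipartite graph. It works in phases, each of which takes time linear in the size of the graph. In this paper, we study the number of phases on the following random input.

Let $A=\{a_1,\dots,a_n\}$ and $B=\{b_1,\dots,b_n\}$ be independent uniform points in the unit square. The *$\delta$-disc graph* $G_\delta$ joins $a\in A$ to $b\in B$ when $\|a-b\|\le\delta$. The *bottleneck distance* $\delta^*$ is the least $\delta$ for which $G_\delta$ has a perfect matching. It equals the $\infty$-Wasserstein distance between the two samples, and it has order $n^{-1/2}\log^{3/4}n$ [13].

**Phases on random graphs:** Motwani [16] showed that $O(\log n)$ phases suffice with high probability on Erdős-Rényi graphs of at least logarithmic average degree. Bast *et al.* [3] extended this to large constant average degree. Both bounds hold for every order of the input. Lower bounds of $\Omega(\sqrt n)$ phases are known for specially constructed graphs; see, for instance, Hegerfeld and Kratsch [8]. Lahn, Raghvendra and Ye [12] measured about $\sqrt n$ phases on $G_{\delta^*}$ and proposed it as a natural hard instance. Their evidence is experimental.

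The graph $G_{\delta^*}$ only barely has a perfect matching, and one might blame the slowdown on this. We therefore ask: *is the HK algorithm still slow when $\delta$ is polynomially larger than $\delta^*$?* Such a graph has polynomial degrees, and Hall's condition holds with much room to spare.

We obtain the following results, each with high probability.

- **Random order.** Let the first phase scan the points in the order in which they were drawn. If $\delta\to0$ and $n\ge\delta^{-C_0}$, then at least $\delta^{-1/2}/\log(1/\delta)$ phases are needed, however the later phases break ties (Theorem 1). For $\delta=n^{-1/C_0}$ this is $n^{\Omega(1)}$. We know of no earlier polynomial lower bound for the HK algorithm on a standard random graph model with randomly ordered input.

- **Worst order.** For fixed $\varepsilon>0$ and all $\delta\in[(1+\varepsilon)\delta^*,1]$, the largest number of phases over all orders of the input is $\Theta(1/\delta)$ (Theorem 2). At the lower end of this range, that is $\Theta(\sqrt n/\log^{3/4}n)$.

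- **Bottleneck distance.** At $\delta=\delta^*$, some order of the input forces $n^{1/2-o(1)}$ phases (Theorem 3). This confirms the exponent suggested in [12] in the worst-order model of [3, 16].

The constant $C_0$ is large, and we do not optimize it. Theorem 1 says nothing about $\delta$ near $\delta^*$. All three results concern the HK algorithm and not the matching problem itself, which can be solved in time almost linear in the number of edges [5].

**Techniques and related work:** The first phase is the greedy rule known as Ranking [10], or first-come-first-served matching. We show that the points it leaves unmatched are the peaks and valleys of a random surface. High peaks must be removed layer by layer. Low peaks limit how much one phase can accomplish. Either way, many phases are needed.

The stationary law of the greedy rule has a product form, due to Adan and Weiss [2] and Adan *et al.* [1] for finitely many types. Manjrekar [14] proved a product form for a spatial version with abandonment and related it to the Widom-Rowlinson model. We need estimates that are uniform as the square grows. For these we adapt three known ideas: the random-cluster representation [4], applied to reflections of a surface as in [7]; the Mermin-Wagner argument in the form of [15, 17]; and a coupling under which the gap between two ordered states fluctuates until it vanishes, as in [11].

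## 2 The first phase of the HK algorithm

In Section 2.1, we fix the model. In Section 2.2, we write the first phase as a Markov chain, and in Section 2.3 we study its stationary law.

### 2.1 Preliminaries

A vertex is *free* if it is unmatched. An *augmenting path* joins two free vertices and alternates between non-matching and matching edges. Its *length* is its number of edges. Starting from the empty matching, each *phase* augments along a maximal set of vertex-disjoint shortest augmenting paths. The shortest length increases from each phase to the next [9]. Let $T$ be the number of phases.

We assume that the first phase scans $B$, and each adjacency list, by increasing index. Thus $b_1,b_2,\dots$ in turn take their free neighbor of smallest index, if there is one. We assume nothing about ties in later phases. In the *random order*, the points keep the indices with which they were drawn. In the *worst order*, we may permute the indices of $A$ and of $B$. We write w.h.p. for "with probability $1-o(1)$".

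### 2.2 The first phase as a Markov chain

Until the end of Section 3.1, we rescale by $L=1/\delta$ and let $L\to\infty$. The points lie in $Q=[-L/2,L/2]^2$, and edges have length at most $1$. Let $N(x)$ be the set of points of $Q$ within distance $1$ of $x$. Let $\xi(x)$ be the first coordinate of $x$, and let $|\cdot|$ denote area.

Divide $Q$ into $K=\lceil10L\rceil^2$ equal square *cells*. Two cells are *adjacent* if they share a side. Points in equal or adjacent cells are within distance $1$. Distances between cells are measured between their centers.

A *word* is an infinite sequence $w=(w_1,w_2,\dots)$ of points of $Q$, called *letters*. *Serving* a point $y$ deletes the first letter that lies in $N(y)$. Extend $A$ to an infinite i.i.d. sequence $W_0=(a_1,a_2,\dots)$, and obtain $W_t$ from $W_{t-1}$ by serving $b_t$. The first phase matches $b_t$ to the deleted letter if that letter has index at most $n$. Otherwise it leaves $b_t$ free.

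Let $\tau(w)$ be the length of the shortest prefix of $w$ that meets every cell. Define
$$U_i=N(w_1)\cup\dots\cup N(w_i),\qquad u_i=|U_i|/L^2,\qquad f(w)=\prod_{i\ge1}\frac1{u_i}.$$
The factors with $i\ge\tau$ equal $1$. For $x\in Q$, let $j$ be the first index for which $U_j$ meets $N(x)$, and let $j'$ be the first for which $U_{j'}\supseteq N(x)$. Put
$$\sigma_x(w)=\sum_{j\le i<j'}\frac1{L^2u_i}.$$
Let $P$ be the law of an i.i.d. uniform word.

**Lemma 1.** *The integral $Z=\int f\,dP$ is finite, the law $d\mu=f\,dP/Z$ is stationary for the chain, and $\mu(\tau>L^5)\le e^{-L^2}$ for large $L$. In the stationary chain, condition on the word $w$ after a step and on all later steps. Then the pair (deleted letter, served point) of that step has density at least $L^{-4}e^{-\pi\sigma_x(w)}$ at every $(x,y)$ with $y\in N(x)$.*

**Lemma 2.** *Let $m_0=\lceil L^5\rceil$. The chain $(W_t)$ can be coupled with a stationary chain $(W'_t)$ so that, w.h.p., $W_t=W'_{t+m_0}$ for all $t\ge L^{22}$, and the two chains serve the same points from then on.*

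The proofs appear in Sections A and B.

### 2.3 The stationary word as a random surface

Let $J=L^{10}$. Take two independent Poisson processes $\alpha$ and $\beta$ of unit intensity on $Q\times[0,J]$, and call the last coordinate *time*. Condition them on the event that
$$s>t\quad\text{whenever }(x,s)\in\alpha,\ (y,t)\in\beta\text{ and }\|x-y\|\le1.$$
Let $H(y)$ be the earliest time of a point of $\alpha$ over $N(y)$, or $J$ if there is none. Let $F(x)$ be the latest time of a point of $\beta$ over $N(x)$, or $0$ if there is none. Three facts follow from the definition.

(a) The density of $\alpha$ with respect to the unit Poisson process is proportional to $\exp(\int_QH)$.

(b) Given $\beta$, the process $\alpha$ is a unit Poisson process on $\{(x,s):F(x)<s\le J\}$.

(c) The joint law is unchanged if we exchange $\alpha$ with $\beta$ and reverse time.

List $\alpha$ by increasing time as $(w_1,s_1),\dots,(w_r,s_r)$. Put $s_{r+1}=J$ and $g_i=s_{i+1}-s_i$.

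**Lemma 3.** *The law of $(r,(w_i)_{i\le r},(g_i)_{i\le r})$ is within total variation distance $o(1)$ of the following law: $r$ is uniform on $\{1,\dots,\lfloor JL^2\rfloor\}$, the word $w\sim\mu$ is independent of $r$, and given these the $g_i$ are independent exponentials of rates $L^2u_i$. In particular, w.h.p.,*
$$r\ge L^{10},\qquad L^8\le s_1\le J-L^8,\qquad s_\tau-s_1\le L^6.\tag1$$

The proof is in Section C. Note that $H$ takes values in $[s_1,s_\tau]$ and that all points of $\beta$ precede $s_\tau$. Let $h(c)$ be the earliest time of a point of $\alpha$ over the cell $c$. Our next lemma shows that the surface has no cliffs.

**Lemma 4.** *W.h.p., $|h(c)-h(c')|=O(\log L)$ for all adjacent cells $c,c'$.*

*Proof.* Fix an integer level $k\in[L^7,J-L^7]$. Give $(x,s)\in\alpha$ the coordinate $z=s-k$, and give $(y,t)\in\beta$ the coordinate $z=k-t$. Regard $\alpha$ and $\beta$ as two colors. *Link* two points if their positions are within distance $1$ and $z+z'\le0$. The conditioning says exactly that linked points have the same color.

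Let $\mathcal G_k$ be the event that no point has $z\le-L^7$. Given $\mathcal G_k$, points with $z\ge L^7$ have no links. Consider the points with $|z|<L^7$ and forget their colors. Their density with respect to the unit Poisson process on $Q\times(-L^7,L^7)$ is proportional to $2^{\#\text{components}}$, because each component may take either color.

Now insert a point with $z>0$. All points linked to it have $z'<0$. Any two of them in the same $60^\circ$ sector of its unit disc are linked to each other. Hence the number of components drops by at most $5$. Condition on the points outside $c'\times(0,\lambda]$, where $\lambda<L^7$, and sum over the number of points inside. This gives
$$\Pr[c'\times(0,\lambda]\text{ is empty}\mid\mathcal G_k]\le\Big(\sum_{i\ge0}\frac{(|c'|\lambda/32)^i}{i!}\Big)^{-1}=e^{-|c'|\lambda/32}.$$
Take $\lambda$ to be a large constant multiple of $\log L$. By a union bound, w.h.p. there is no pair $(k,c')$ for which $\mathcal G_k$ holds and this box is empty.

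Suppose that (1) holds and $h(c')>h(c)+2\lambda+1$ for adjacent cells $c,c'$. Put $k=\lceil h(c)+\lambda\rceil$. By (1), this level is in the allowed range and $\mathcal G_k$ holds. Over $c'$, the process $\alpha$ has no point up to time $k+\lambda$. Also, $\beta$ has no point over $c'$ from time $h(c)\le k-\lambda$ onward. So the box is empty, a contradiction. $\square$

The surface also cannot be too level. We measure its tilt by $\Gamma=\int_Q\xi(y)H(y)\,dy$.

**Lemma 5.** *If $\gamma=o(L^3)$, then $|\Gamma|>\gamma$ w.h.p.*

*Proof.* Let $\varepsilon_0=1/L$. For $|\varepsilon|\le\varepsilon_0$, define $\Psi_\varepsilon(x,s)=(x,s+\varepsilon\xi(x))$ if this point lies in $Q\times[0,J]$. Otherwise put $\Psi_\varepsilon(x,s)=(x^*,s)$, where $x^*$ is the mirror image of $x$ in the vertical axis. The mirrored points fill exactly the region that the shear vacates. So $\Psi_\varepsilon$ is a measure-preserving bijection up to null sets, and it preserves the unit Poisson process.

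The event $\mathcal E=\{s_1\ge2,\ \max H\le J-2\}$ holds w.h.p. On $\mathcal E$, the surface of $\Psi_\varepsilon\alpha$ is
$$H_\varepsilon(y)=\min\{s+\varepsilon\xi(x):(x,s)\in\alpha,\ x\in N(y)\}.$$
This is concave in $\varepsilon$, and $|H_\varepsilon(y)-H(y)-\varepsilon\xi(y)|\le|\varepsilon|$. Therefore
$$\Gamma(\Psi_\varepsilon\alpha)=\Gamma(\alpha)+\varepsilon L^4/12+O(L^2).\tag2$$

Put $\Phi(\varepsilon)=\int_QH_\varepsilon$ and $\Delta=2\Phi(0)-\Phi(\varepsilon_0)-\Phi(-\varepsilon_0)$. The integrand of $\Delta$ at $y$ lies in $[0,2\varepsilon_0]$. It vanishes unless the two earliest points of $\alpha$ over $N(y)$ are within time $2\varepsilon_0$ of each other. By (a), inserting a point never increases the density of $\alpha$. The Mecke formula, applied to the second of the two points, thus bounds the probability of this event by $2\pi\varepsilon_0$. Hence $\mathbb E[\Delta\mathbf 1_{\mathcal E}]\le4\pi\varepsilon_0^2L^2=4\pi$.

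Fix $D>0$ and an integer $I\ge1$. Let $\mathcal B=\mathcal E\cap\{\Delta\le D\}\cap\{|\Gamma|\le\gamma\}$. On $\mathcal B$, concavity gives $\Phi(\varepsilon)+\Phi(-\varepsilon)\ge2\Phi(0)-D$ for all $|\varepsilon|\le\varepsilon_0$. By (a),
$$\Pr[\Psi_\varepsilon\mathcal B]+\Pr[\Psi_{-\varepsilon}\mathcal B]=\mathbb E\big[\mathbf 1_{\mathcal B}\big(e^{\Phi(\varepsilon)-\Phi(0)}+e^{\Phi(-\varepsilon)-\Phi(0)}\big)\big]\ge2e^{-D/2}\Pr[\mathcal B].$$
By (2), the $2I$ events $\Psi_{i\varepsilon_0/I}\mathcal B$ with $0<|i|\le I$ are disjoint for large $L$. Consequently,
$$\limsup\Pr[|\Gamma|\le\gamma]\le4\pi/D+e^{D/2}/(2I).$$
Let $I\to\infty$ and then $D\to\infty$. $\square$

We now return to words. Put $m=\lceil L^3\log^2L\rceil$.

**Lemma 6.** *W.h.p., a word $w\sim\mu$ has the following properties, with absolute constants.*

*(i) $\tau(w)\le m$.*

*(ii) If a prefix has $\varphi$ letters in a cell $c$, then it has a letter in every cell within distance $\Omega(\varphi/\log L)-O(1)$ of $c$.*

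*(iii) $\sigma_x(w)=O(\log L)$ for all $x\in Q$.*

*(iv) $\big|\sum_{i\le m}\xi(w_i)\big|\ge L^3/\sqrt{\log L}$.*

*Proof.* By Lemma 3, we may work with $\alpha$. By (b) and Chernoff's bound, w.h.p. every cell receives $O(t+\log L)$ points of $\alpha$ in every time interval of length $t$.

Lemma 4 gives $s_\tau-s_1=O(L\log L)$, which proves (i). If a prefix ends at time $s$ and has $\varphi$ letters in $c$, then $s-h(c)\ge\Omega(\varphi)-O(\log L)$. With Lemma 4, this proves (ii).

For (iii), Lemma 4 shows that w.h.p. $s_{j'}-s_j=O(\log L)$ for every $x$. Under the second law of Lemma 3, and given $w$, this difference is a sum of independent exponentials with total mean $\sigma_x(w)$. By the Paley-Zygmund inequality, it is at least $\sigma_x(w)/2$ with probability at least $1/8$. So the words that violate (iii), with twice the constant, have probability at most $8\cdot o(1)$.

For (iv), apply (c). W.h.p., $|\int\xi F|\ge2L^3/\sqrt{\log L}$, the oscillation of $F$ is $O(L\log L)$, and $\max F\le J-L^7$. Condition on such a $\beta$, and choose $s^*$ with $\int_Q(s^*-F)=m$. Then $\max F<s^*<J$. By (b), the number of points of $\alpha$ before time $s^*$ is Poisson with mean $m$. The sum of their first coordinates has mean $-\int\xi F$ and variance at most $mL^2$. By Chebyshev's inequality, w.h.p. their number is $m+O(L^{1.6})$ and their sum is $-\int\xi F+O(L^{2.6})$. Passing to the first $m$ points changes the sum by $O(L^{2.6})$. $\square$

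## 3 The number of phases

### 3.1 Random order

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Suppose that $\delta\to0$ and $n\ge\delta^{-C_0}$. Then w.h.p. the HK algorithm on $G_\delta$, in the random order, executes at least $\delta^{-1/2}/\log(1/\delta)$ phases.*

Let $M_1$ be the matching after the first phase, and let $A_F$ and $B_F$ be its free vertices. Define the *imbalance* of a matching to be the sum of $\xi$ over its free vertices in $A$, minus the sum of $\xi$ over its free vertices in $B$. Put $\eta=1/(4L)$.

**Lemma 7.** *If $C_0$ is large enough, then w.h.p. the following hold.*

*(i) $|A_F|\le m$, and $A_F$ has the property stated for prefixes in Lemma 6(ii).*

*(ii) The imbalance of $M_1$ has absolute value at least $L^3/(2\sqrt{\log L})-|A_F|$.*

*(iii) For all $p,p'\in Q$ with $\|p-p'\|\le1-2\eta$, at least $L^5$ edges $(a,b)\in M_1$ satisfy $\|a-p\|\le\eta$ and $\|b-p'\|\le\eta$.*

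*Proof.* By Lemma 2, the word $w=W_n$ satisfies Lemma 6 w.h.p. A deletion lowers $\tau$ by at most one, so $t+\tau(W_t)$ is nondecreasing. The letter deleted from $W_t$ has index at most $t+\tau(W_t)$, which is at most $n+m$ for $t\le n$. Thus $w_1,\dots,w_m$ are exactly the undeleted letters among $a_1,\dots,a_{n+m}$, and $A_F$ is a prefix of them. This proves (i).

Let $A'$ be the set of deleted letters of index greater than $n$. They are paired with the points of $B_F$, at distance at most $1$. We have
$$\sum_{a\in A_F}\xi(a)-\sum_{a\in A'}\xi(a)=\sum_{i\le m}\xi(w_i)-\sum_{n<i\le n+m}\xi(a_i).$$
The last sum is $O(L^{2.6})$ w.h.p., so (ii) follows from Lemma 6(iv).

For (iii), divide $Q$ into squares of diameter at most $\eta$ and area $\Omega(\eta^2)$. Consider an ordered pair of these squares in which every point of one is within distance $1$ of every point of the other. The squares containing $p$ and $p'$ form such a pair. A step *hits* the pair if its deleted letter is in the first square and its served point is in the second.

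Call a step *good* if the word after it satisfies Lemma 6(iii). Reveal the steps of the stationary chain backward. By Lemma 1, each good step hits the pair with conditional probability at least $L^{-C_1}$, for an absolute constant $C_1$. Choose $C_0$ so that the last $\lceil L^{C_1+6}\rceil$ of our $n$ steps come after step $L^{22}$. By Lemma 2, they agree w.h.p. with steps of the stationary chain. By Markov's inequality, w.h.p. at least half of them are good. Chernoff's bound for adapted trials and a union bound then give at least $L^6/4$ hits for every pair. All but $|A'|\le m$ of the hits are edges of $M_1$. $\square$

**Proof of Theorem 1:** Assume the conclusions of Lemma 7. Let $\varphi$ be the largest number of points of $A_F$ in one cell. We first determine the lengths of the augmenting paths, and then bound $T$ in two ways.

**Path lengths:** Suppose that the current matching still has at least one edge of each kind in Lemma 7(iii). Let $a$ and $b$ be free, with $\|a-b\|\le q(1-2\eta)$ for an odd $q$. Divide the segment from $b$ to $a$ into $q$ equal parts by points $p_0,\dots,p_q$. For each odd $i<q$, choose a matching edge whose $A$-end is within $\eta$ of $p_i$ and whose $B$-end is within $\eta$ of $p_{i+1}$. These edges link up into an alternating walk. So there is an augmenting path of length at most $q$.

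Some $q\le2L+1$ always works. There are at most $m$ augmentations after the first phase, so together they remove at most $m(2L+1)<L^5$ edges of $M_1$. By induction, the supposition holds throughout, and the algorithm ends with a perfect matching.

Now consider a later phase, with paths of length $q$. Since $M_1$ is maximal, $q\ge3$. At the start of this phase there is no augmenting path of length at most $q-2$. So every free pair satisfies
$$\|a-b\|>(q-2)(1-2\eta)\ge q-3.\tag3$$

**Large $\varphi$ forces many phases:** Call a cell *clear* if it contains no free point of $A$. Let $b',a',b,a$ be the last four vertices of a path in this phase. The vertex $b'$ has no free neighbor, since otherwise there would be a shorter augmenting path. So $b'$ lies in a clear cell, and $\|a-b'\|\le3$. Hence a cell that becomes clear in this phase is within distance $4$ of a cell that was already clear.

At the end every cell is clear. Applying Lemma 7(i) to the fullest cell gives
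$$\varphi=O(T\log L).\tag4$$

**Small $\varphi$ forces many phases:** Let $d(x)$ be the distance from $x$ to the nearest free point of $B$ at the start of the phase. By (3), every point of $A$ that ceases to be free in this phase has $q-3<d\le q$. Its cell therefore lies in the shell $\{q-4<d\le q+1\}$.

Let $V(t)=|\{x\in Q:d(x)\le t\}|$. Each Voronoi region of the free points of $B$ meets $Q$ in a convex set. Contracting this set toward its site shows that $V(t)/t^2$ is nonincreasing. So the shell has area $O(L^2/q)$, and the phase has $O(\varphi L^2/q)$ paths. Each path changes the imbalance by at most $q$. Thus each phase changes the imbalance by $O(\varphi L^2)$.

The final imbalance is $0$, and $|A_F|\le\varphi K$. By Lemma 7(ii) and (4),
$$\frac{L^3}{2\sqrt{\log L}}=O(T\varphi L^2)=O(T^2L^2\log L).$$
Hence $T=\Omega(\sqrt L/\log^{3/4}L)$, which exceeds $\sqrt L/\log L$ for large $L$. $\square$

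### 3.2 Worst order

We return to the unit square. Call the input *regular* if every axis-parallel square of side at least $n^{-1/2}\log^{0.6}n$ inside it contains between half and twice its expected number of points of $A$, and likewise of $B$. By Chernoff's bound on a finer grid, the input is regular with probability $1-n^{-\omega(1)}$. Also, $\delta^*\ge n^{-1/2}\log^{0.7}n$ w.h.p. [13].

**Theorem 2.** *Fix $\varepsilon>0$. W.h.p., the following hold for all $\delta\in[(1+\varepsilon)\delta^*,1]$, with constants depending only on $\varepsilon$. Every non-maximum matching in $G_\delta$ has an augmenting path of length $O(1/\delta)$, so $T=O(1/\delta)$ in every order. In some order, $T=\Omega(1/\delta)$.*

The upper bound follows the expansion argument of [3, 16] and is proved in Section D. The lower bound follows from the next lemma, applied to a bottleneck matching and the whole square.

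**Lemma 8.** *Fix $\varepsilon\in(0,1/10)$. Let $n$ be large, let the input be regular, and let $\delta\ge n^{-1/2}\log^{0.7}n$. Let $R\subseteq[0,1]^2$ be an axis-parallel square of side $s$. Suppose that a nonempty matching $M_0$, with edges of length at most $(1-3\varepsilon)\delta$, covers all input points in $R$. Then $T=\Omega(s/\delta)$ in some order, with a constant depending only on $\varepsilon$.*

*Proof.* Rescale so that $\delta=1$. We may assume that $s$ is large. Put $\eta=\varepsilon/10$ and $D=s/20$, and place a $D\times D$ box at the center of $R$.

**Lanes:** Consider the odd integers $q$ for which $\lambda_q=D/q$ lies in $[1-2\eta,1-\eta]$. There are $\Theta(\eta D)$ of them. Give each its own horizontal row of the box, with consecutive rows $3$ apart. Mark $q+1$ points at spacing $\lambda_q$ across row $q$. By regularity, we can choose input points $v_0,\dots,v_q$ within $\eta/2$ of the marks, taking $v_i\in B$ for even $i$ and $v_i\in A$ for odd $i$. These form a path in $G_\delta$, which we call *lane $q$*. The graph has no other edges between lane vertices.

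**Matching the other points:** Let $A_0$ and $B_0$ be the sets covered by $M_0$. We claim that their non-lane points have a perfect matching $M'$ with edges of length at most $1-2\varepsilon$.

Let $S$ be a nonempty set of non-lane points of $A_0$, and let $S'$ be the set of points of $A_0$ within distance $\varepsilon$ of $S$. The $M_0$-partners of $S'$ lie within $1-2\varepsilon$ of $S$. By Hall's theorem, it suffices to show that at most $|S'\setminus S|$ of these partners are lane vertices.

For such a lane vertex $b$, let $a(b)$ be the next vertex of its lane. It lies within distance $2$ of $S$. If $a(b)\in S'$, charge $b$ to $a(b)$. Otherwise, the segment from $a(b)$ to its nearest point of $S$ contains a point at distance exactly $\varepsilon/2$ from $S$. By regularity, the disc of radius $\varepsilon/3$ about that point contains at least $100$ non-lane points of $A$. They all belong to $S'\setminus S$ and lie within distance $3$ of $a(b)$. Spread the charge of $b$ evenly over them. Every point is within distance $3$ of fewer than $100$ lane vertices. So each point of $S'\setminus S$ receives charge at most $1$, and the claim follows.

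**The order:** Add to $M'$ the edges $v_1v_2,v_3v_4,\dots,v_{q-2}v_{q-1}$ of every lane, so that each lane is an augmenting path. Extend the result to a maximal matching $M$. The extension uses only points outside $R$, and the only free points in $R$ are the ends of the lanes. Give the two ends of the $i$th edge of $M$ the index $i$, and list the free points last. Then the first phase returns $M$.

**One lane per phase:** We show by induction that, as long as some lane is unaugmented, the matching within distance $2D$ of the box differs from $M$ only by augmentations along whole lanes. Let $q$ be the length of the shortest unaugmented lane. The paths of the next phase have length at most $q\le1.1D$. A path with an end outside $R$ therefore stays more than $7D$ away from the box. Any other path runs from the left end of a lane to the right end of a lane, and stays within $2D$ of the box.

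Let $\Pi$ be a path of the second kind. Define the *position* of a lane vertex as the first coordinate of its mark, and that of any other vertex as its own first coordinate. The position increases by $D$ along $\Pi$. Call a matching edge *slow* if it belongs to $M'$ or to an augmented lane. The edges of $\Pi$ increase the position as follows.

- A slow edge increases it by at most $1-2\varepsilon\le\lambda_q-18\eta$. In an augmented lane, matching edges are traversed leftward.
- An edge next to a slow edge on $\Pi$ increases it by at most $1+\eta\le\lambda_q+3\eta$.
- Every other edge lies in an unaugmented lane, and increases it by at most $\lambda_q$.

If $\Pi$ has a slow edge, then its length exceeds $D/\lambda_q=q$, which is impossible. So $\Pi$ is an unaugmented lane, and it must be lane $q$. This completes the induction and shows that each phase augments at most one lane. The algorithm cannot stop while a lane is unaugmented. Hence $T=\Omega(\eta D)$. $\square$

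### 3.3 Bottleneck distance

At $\delta=\delta^*$, no perfect matching has the slack required by Lemma 8. We find the slack in a smaller square, whose own bottleneck distance is smaller by a constant factor. Cheng, Otto, Palmieri and Wachtel [6, Theorems 1 and 3] proved that, for a constant $\kappa\in(0,\infty)$,
$$\mathbb E\,\delta^*=(\kappa+o(1))\,n^{-1/2}\log^{3/4}n.\tag5$$
In Section E, we deduce the following.

**Lemma 9.** *W.h.p., $\delta^*=(\kappa+o(1))\,n^{-1/2}\log^{3/4}n$.*

**Theorem 3.** *Fix $\gamma>0$. W.h.p., there is an order in which the HK algorithm on $G_{\delta^*}$ executes at least $n^{1/2-\gamma}$ phases.*

**Proof of Theorem 3:** We may assume $\gamma<1/2$. Put $n'=\lceil n^{1-\gamma}\rceil$. Let $A'$ be the $n'$ points of $A$ nearest to the origin in the maximum norm, and let $s_A$ be the norm of the next point. Given $s_A$, the set $A'$ is an i.i.d. uniform sample from $[0,s_A]^2$. Define $B'$ and $s_B$ in the same way. By Chebyshev's inequality, w.h.p. both $s_A$ and $s_B$ equal $\sqrt{n'/n}+O(n^{-1/2}\log^{1/2}n)$.

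Rescale $A'$ and $B'$ to the unit square, take a bottleneck matching, and scale back. By Lemma 9 for $n'$ and for $n$, w.h.p. every edge has length at most
$$s_A(\kappa+o(1))\frac{\log^{3/4}n'}{\sqrt{n'}}+\sqrt2\,|s_A-s_B|=\big((1-\gamma)^{3/4}+o(1)\big)\delta^*.$$
This matching covers all points of $R=[0,n^{-\gamma/2}/2]^2$. Lemma 8 now gives an order with $T=\Omega(n^{-\gamma/2}/\delta^*)$, which exceeds $n^{1/2-\gamma}$ for large $n$. $\square$

## 4 Conclusion

The HK algorithm can be slow on random points even far above the bottleneck distance. In the worst order it needs $\Theta(1/\delta)$ phases for $\delta\ge(1+\varepsilon)\delta^*$. In the random order, for $n^{-1/C_0}\le\delta=o(1)$, it needs between $\delta^{-1/2+o(1)}$ and $O(1/\delta)$ phases. A polylogarithmic bound on $\varphi$ would close this gap up to logarithmic factors, by the last display in the proof of Theorem 1. We end with a question that our methods do not reach: does the random order require polynomially many phases at $\delta=\delta^*$?

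## References

[1] I. Adan, A. Bušić, J. Mairesse and G. Weiss. Reversibility and further properties of FCFS infinite bipartite matching. *Math. Oper. Res.*, 2018.

[2] I. Adan and G. Weiss. Exact FCFS matching rates for two infinite multitype sequences. *Oper. Res.*, 2012.

[3] H. Bast, K. Mehlhorn, G. Schäfer and H. Tamaki. Matching algorithms are fast in sparse random graphs. *Theory Comput. Syst.*, 2006.

[4] J. T. Chayes, L. Chayes and R. Kotecký. The analysis of the Widom-Rowlinson model by stochastic geometric methods. *Comm. Math. Phys.*, 1995.

[5] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *FOCS*, 2022.

[6] X. Cheng, F. Otto, M. Palmieri and A. Wachtel. A geometrically linear approximation of min-max optimal matching. arXiv:2609.08680, 2026.

[7] O. Cohen-Alloro and R. Peled. Rarity of extremal edges in random surfaces and other theoretical applications of cluster algorithms. *Ann. Appl. Probab.*, 2020.

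[8] F. Hegerfeld and S. Kratsch. On adaptive algorithms for maximum matching. arXiv:1904.11244, 2019.

[9] J. E. Hopcroft and R. M. Karp. An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs. *SIAM J. Comput.*, 1973.

[10] R. M. Karp, U. V. Vazirani and V. V. Vazirani. An optimal algorithm for on-line bipartite matching. *STOC*, 1990.

[11] H. Lacoin. The simple exclusion process on the circle has a diffusive cutoff window. *Ann. Inst. H. Poincaré Probab. Statist.*, 2017.

[12] N. Lahn, S. Raghvendra and J. Ye. A faster maximum cardinality matching algorithm with applications in machine learning. *NeurIPS*, 2021.

[13] T. Leighton and P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica*, 1989.

[14] M. Manjrekar. On spatial matchings: the first-in-first-match case. arXiv:1812.03275, 2018.

[15] P. Miłoś and R. Peled. Delocalization of two-dimensional random surfaces with hard-core constraints. *Comm. Math. Phys.*, 2015.

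[16] R. Motwani. Average-case analysis of algorithms for matchings and related problems. *J. ACM*, 1994.

[17] C.-E. Pfister. On the symmetry of the Gibbs states in two dimensional lattice systems. *Comm. Math. Phys.*, 1981.

## A Proof of Lemma 1

**Integrability:** If the first $i$ letters meet exactly $k<K$ cells, then $U_i$ contains these cells and at least one more. So $u_i\ge(k+1)/K$. Fix the order in which the cells are first met. Also fix, for each $1\le k<K$, the number $d_k$ of letters that fall in an old cell while exactly $k$ cells have been met. The integral of $f$ over this event is at most
$$K^{-K}\prod_{k<K}\Big(\frac kK\Big)^{d_k}\Big(\frac K{k+1}\Big)^{d_k+1}\le\frac1{K!}\Big(1-\frac1K\Big)^{\sum_kd_k}.$$
We have $\tau=K+\sum_kd_k$ and $1-1/K\le(1-1/(2K))^2$. Summing over the $K!$ orders and over the $d_k$ gives
$$\int_{\tau>t}f\,dP\le(2K)^K\Big(1-\frac1{2K}\Big)^{t-K}.$$
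Hence $Z<\infty$. Since $Z\ge1$ and $K=\Theta(L^2)$, the bound on $\mu(\tau>L^5)$ follows.

**Stationarity:** A step leads to $w$ exactly when the old word is $w$ with a letter $x$ inserted at some position $i$, and the served point lies in $N(x)\setminus U_{i-1}$. Here $U_0=\emptyset$ and $u_0=0$. Put
$$v_k=|U_k\cup N(x)|/L^2,\qquad\rho_i=\prod_{k\ge i}u_k/v_k,$$
so that $\rho_0=0$ and $\rho_i=1$ for large $i$. The value of $f$ on the old word is $f(w)\rho_i/v_{i-1}$. If the old word has law $\mu$, then the joint law of $(w,x,y)$ is therefore
$$\mu(dw)\,L^{-4}\sum_{i\ge1}\mathbf 1\{y\in N(x)\setminus U_{i-1}\}\,\frac{\rho_i}{v_{i-1}}\,dx\,dy.\tag6$$
Integrating the $i$th term against $dy/L^2$ gives $(1-u_{i-1}/v_{i-1})\rho_i=\rho_i-\rho_{i-1}$. These terms sum to $1$, so the new word has law $\mu$.

**The density bound:** By the Markov property, conditioning on later steps does not affect the law of $(x,y)$ given $w$. Keep only the term $i=j$ of (6). Its indicator equals $1$ on all of $N(x)$, and $v_{j-1}\le1$. Moreover, $v_k/u_k\le1+\pi/(L^2u_k)$ for all $k\ge1$, and $v_k=u_k$ for $k\ge j'$. Hence $\rho_j\ge e^{-\pi\sigma_x(w)}$. $\square$

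## B Proof of Lemma 2

Draw $W'\sim\mu$. If $\tau(W')\le m_0$, then given the first $m_0$ letters, the remaining letters are i.i.d. uniform. In that case let $W$ consist of the remaining letters, and call the first $m_0$ letters *extra*. Otherwise, draw $W$ independently and declare failure. In both cases $W$ has law $P$.

Run the words in continuous time. Let $R$ be the current set of $y$ for which the first letter of $W'$ in $N(y)$ is extra. Points of $Q\setminus R$ arrive with intensity $dy\,dt/L^2$ and are served in both words, which then delete the same letter. In $R$, each word has its own independent arrivals with this intensity. An arrival in $R$ for $W'$ deletes an extra letter. An arrival in $R$ for $W$ deletes a common letter from $W$ only, and that letter becomes extra.

Each word sees arrivals of constant intensity. These therefore form a Poisson process independent of the initial words, and both discrete chains have the correct laws. At all times, $W$ is $W'$ with its extra letters removed. The number $D$ of extra letters jumps by $+1$ and by $-1$ at equal rates. The word $W'$ has made $m_0-D$ more steps than $W$. Once $D=0$, the words agree forever. It remains to bound the time until $D=0$.

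Put $p=m_0+\lceil2KL^6\rceil=O(L^8)$. Call $W'$ *full* if its first $p$ letters include at least $L^6$ in each cell. By stationarity, Lemma 1 and Chernoff's bound, w.h.p. $W'$ is full during its first $L^{22}$ steps. Stop when $W'$ ceases to be full or when $D$ leaves $(0,L^6)$.

Before we stop, each new extra letter is among the first $p$ letters of $W'$, because the cell of $y$ contains a common letter among them. Positions never increase, so all extra letters stay among the first $p$. The first letter of $W'$ is deleted at rate at least $\pi/(4L^2)$, and $D$ must jump within $p$ such deletions. So the expected wait for the next jump, or for the stop, is $O(L^{10})$.

A symmetric walk started at $m_0$ leaves $(0,L^6)$ after $O(L^{11})$ jumps in expectation, and leaves at the top with probability $O(1/L)$. The expected stopping time is thus $O(L^{21})$. By Markov's inequality, w.h.p. we stop by time $L^{22}/2$, and then w.h.p. $D=0$. By that time, w.h.p. each word has made fewer than $L^{22}$ steps. $\square$

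## C Proof of Lemma 3

We have $\int_Q(J-H)=\sum_{i\le r}L^2u_ig_i$. By (a), the law of $(r,w,g)$ is proportional to the measure
$$\mathbf 1\Big\{\sum_{i\le r}g_i\le J\Big\}\prod_{i\le r}\frac{dw_i}{L^2u_i}\;\prod_{i\le r}L^2u_i\,e^{-L^2u_ig_i}\,dg_i.$$
Every rate $L^2u_i$ is at most $L^2$. So the mass of this measure for a given $r$ is at most $Z$ times the probability that a Poisson process of rate $L^2$ has at least $r$ points by time $J$. The total mass is therefore at most $Z(1+JL^2)$.

On the event $\{\tau\le r\le JL^2,\ \sum_{i\le r}g_i\le J\}$, the measure equals $Z\lfloor JL^2\rfloor$ times the second law in the lemma. It thus suffices to show that this event and (1) hold w.h.p. under the second law.

Under that law, w.h.p. $\tau\le m_0$ and $r\ge L^{10}$. The first $m_0$ gaps have means at most $4/\pi$, so w.h.p. their sum is at most $L^6$. When $\tau\le m_0$, the later gaps are i.i.d. with rate $L^2$. Hence w.h.p. $\sum_{i\le r}g_i=r/L^2+O(L^6)$. Since $s_1=J-\sum_{i\le r}g_i$ and $r$ is uniform, the claims follow. $\square$

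## D Upper bound in Theorem 2

Assume that the input is regular, and let $M^*$ be a bottleneck matching. Put $\rho=\delta-\delta^*\ge\varepsilon\delta/(1+\varepsilon)$. Divide the unit square into a $g\times g$ grid with $g=\lceil3/\rho\rceil=O(1/\delta)$. Points in equal or adjacent cells are within distance $\rho$. Each cell has between $k/2$ and $2k$ points of $B$, where $k=n/g^2$.

**Expansion:** Let $S\subseteq B$ with $0<|S|\le n/2$, and let $\mathcal N(S)$ be its neighborhood in $G_\delta$. This neighborhood contains the $M^*$-partner of every point of $B$ within distance $\rho$ of $S$.

Let $\mathcal C$ be the set of cells that meet $S$, so that $|\mathcal C|\ge\max\{1,|S|/(2k)\}$. If these cells hold at least $3n/4$ points of $B$, then $|\mathcal N(S)|\ge|S|+n/4$. Otherwise at least $g^2/8$ cells lie outside $\mathcal C$. By the isoperimetric inequality for the grid, $\Omega(\sqrt{|\mathcal C|})$ of them are adjacent to $\mathcal C$. In both cases,
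$$|\mathcal N(S)|\ge|S|+\Omega\big(k+\sqrt{k|S|}\big).$$
The same bound holds for subsets of $A$.

**Short paths:** Take a non-maximum matching, and free vertices $a\in A$ and $b\in B$. Put $S_0=\{b\}$, and let $S_{i+1}$ consist of $b$ and the partners of $\mathcal N(S_i)$. If $\mathcal N(S_i)$ contains a free vertex, then there is an augmenting path of length at most $2i+1$. Otherwise $|S_{i+1}|>|\mathcal N(S_i)|$, so $\sqrt{|S_i|}$ grows by $\Omega(\sqrt k)$ as long as $|S_i|\le n/2$.

After $O(g)$ steps, we have therefore found an augmenting path or reached more than half of $B$. Likewise, a search from $a$ finds a path or reaches more than half of $A$. If neither search finds a path, then an edge of $M^*$ joins the two reached sets. This gives an augmenting path of length $O(g)=O(1/\delta)$. The lengths increase from phase to phase, so $T=O(1/\delta)$. $\square$

## E Proof of Lemma 9

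Rescale the square to have area $n$, and call it $Q$. Divide it into equal cells with side between $\log^{0.6}n$ and $2\log^{0.6}n$. Spread each input point uniformly over its cell, obtaining measures $\nu_A$ and $\nu_B$ of mass $n$. Their $\infty$-Wasserstein distance $D$ differs from $\sqrt n\,\delta^*$ by $O(\log^{0.6}n)$. By (5), it suffices to prove that $\operatorname{Var}D=O(1)$.

Let $D_i$ be the value of $D$ after the $i$th of the $2n$ points is resampled. The Efron-Stein inequality gives
$$\operatorname{Var}D\le\sum_i\mathbb E(D-D_i)_+^2.$$
Irregular inputs contribute $o(1)$. Fix a regular input, so that both measures have densities in $[1/2,2]$, and fix $0<r<D$.

By Strassen's theorem, there are sets $S,S'\subseteq Q$ at distance at least $r$ with $\nu_A(S)+\nu_B(S')>n$. Conversely, any such pair certifies that the distance is at least $r$. By symmetry, assume $|S|\le|S'|$. Put $U=Q\setminus S'$. Then $|U|\le2\nu_B(U)<2\nu_A(S)\le4|S|$.

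For $0\le t<r$, let $S^t$ be the $t$-neighborhood of $S$ in $Q$. It lies in $U$, at distance at least $r-t$ from $S'$. Both $S^t$ and its complement have area at least $|S|$. So the relative isoperimetric inequality in the square and the coarea formula give $\nu_A(S^t\setminus S)=\Omega(t\sqrt{|S|})$.

For a point of $A$, let $\theta_i$ be the fraction of its old cell that lies in $U$. For a point of $B$, let $\theta_i$ be the fraction of its new cell that lies in $U$. Resampling the point lowers $\nu_A(S^t)+\nu_B(S')$ by at most $\theta_i$. Hence $D_i\ge r-O(\theta_i/\sqrt{|S|})$. Averaging over the new points,
$$\sum_i\mathbb E\,\theta_i^2\le\nu_A(U)+|U|=O(|S|).$$
Thus $\sum_i\mathbb E(r-D_i)_+^2=O(1)$, uniformly in $r$. Letting $r\uparrow D$ completes the proof. $\square$
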